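# WHICH INFORMATION DIFFUSION SAMPLING PAYS FOR: LOWER AND UPPER BOUNDS FOR THE POSTERIOR-MEAN INTEGRATOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Aghapour & Bayraktar (2026) bound the discretization error of the posterior-mean integrator by $O(hI)$, in both KL and total variation. Here $h$ is the relative step in signal-to-noise ratio (SNR), and $I$ bounds the information in the terminal observation. They suggest that the true dependence on $I$ is sublinear. We show how far the bound can be improved.

On fine geometric grids with exact posterior means, the order $hI$ is attained in KL, and in total variation until it saturates. Even independent coordinates attain it when the dimension $d$ is exponential in $1/h$. For independent coordinates on these grids, with $I\ge1$, log-SNR range $L\ge2$ and $d\gtrsim LI$, the worst-case total variation is $\Theta(\min\{1,\,hI,\,h\sqrt{I\log(d/I)}\})$.

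Conversely, for every law with finite second moment and every grid with $h\le1$, the KL discretization error is $O(h^2I+h\mathsf C)$ up to logarithmic factors. Here $\mathsf C$ is the smaller of the total correlation and the dual total correlation of the noisy data. On geometric grids both terms are necessary, already in polynomial dimension.

## 1 INTRODUCTION

A diffusion sampler replaces a continuous denoising process by $K$ steps. Aghapour & Bayraktar (2026) showed that the resulting error is $O(hI_\Gamma)$. The quantity $I_\Gamma$ is the mutual information between the data and their observation at the terminal SNR $\Gamma$, and $h\approx L/K$ on a geometric grid. The bound holds for all laws with finite second moment.

Their experiments show two behaviours. For small information, the total variation is linear in $I_\Gamma$. When the information is spread over many independent coordinates, it grows like $\sqrt{I_\Gamma}$. They conclude that their bound is probably not tight. We ask whether the linear bound is ever attained at large information, and which property of the data decides between the two behaviours.

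**Main message.** Apart from logarithms of the dimension and the step count, the first-order part of the KL error is controlled by the dependence between coordinates. The remaining information costs only second order in $h$. In the worst case, neither cost can be removed, and the logarithm of the dimension cannot be removed either.

Our contributions are as follows.

- **Lower bounds (Theorem 1).** On geometric grids with exact posterior means, we construct two finitely supported targets. The first has independent coordinates, entropy at most $I$, and KL error $\gtrsim hI\min\{1,h\log(d/I)\}$. The second has entropy at most $t$, dimension $O(t/h^3)$, KL error $\gtrsim ht$ and total variation $\gtrsim\min\{1,ht\}$. These bounds concern the law of the output itself.

- **An upper bound for all laws (Theorems 2 and 3).** With a finite second moment and $h\le1$, the same sampler has KL discretization error $\widetilde O(h^2I_\Gamma+h\mathsf C_\Gamma)$. No smoothness is assumed, and the prediction error enters with coefficient 2.

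- **Worst-case rates (Corollary 1).** On fine geometric grids in sufficiently high dimension, the bounds match. For independent coordinates they match up to absolute constants, in both metrics. For given information and correlation they match in KL up to logarithms.

- **Factorized decoders (Corollary 2).** If the pixels are conditionally independent given a code, then only the information in the code enters at first order, up to logarithms.

## 2 RELATED WORK

KL bounds of first order in $h$ follow from comparing path laws. They scale with the dimension (Benton et al., 2024) or with information-theoretic quantities (Reeves & Pfister, 2025; Wainwright, 2026). Second-order bounds are known with other costs. Jain & Zhang (2025) obtain $\widetilde O(d^2/K^2)$. Jiao et al. (2025) obtain $\widetilde O(d\min\{d,\mathrm{Lip}^2\}/K^2)$ under a relaxed Lipschitz condition on the score, together with a Gaussian lower bound of order $d/K^2$. Theorem 3 gives a bound that is second order and linear in the information, up to its correlation term, with no Lipschitz condition.

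For arbitrary algorithms with approximate scores, Xun & Price (2026) use random codebooks to prove that $\widetilde\Omega(\sqrt d)$ queries are needed. Chen et al. (2026) match this with an adaptive predictor–corrector sampler. It amplifies the score error by about $d^{1/4}$, and they show that this trade-off is unavoidable over all laws. For weakly correlated laws, we show that the ordinary integrator reaches the square-root step count without polynomial amplification. Our second example also uses a codebook, but its scores are exact.

Total correlation and dual total correlation govern the cost of masked diffusion (Chen et al., 2025; Dmitriev et al., 2026). Chen & Wang (2026) give a Gaussian-diffusion sampler for one-hot encodings whose cost scales with the dual total correlation. We treat arbitrary laws on $\mathbb R^d$ and a fixed integrator, whose error does not vanish for product laws.

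Closest to this paper is Aghapour & Bayraktar (2026), whose sampler and summation argument we use. Our proofs also borrow three classical ideas: the weak-error corrector of Talay & Tubaro (1990), the forward–backward martingale decomposition of Lyons & Zheng (1988), and the recursion on derivatives of Gaussian mixtures of Jiang & Zhang (2009).

## 3 THE SAMPLER AND THE GAUSSIAN CHANNEL

Let $V\in\mathbb R^d$ satisfy $\mathbb E\|V\|^2<\infty$. Let $Y_\eta=\eta V+W_\eta$, where $W$ is an independent Brownian motion. Put

$$M_\eta(y)=\mathbb E[V\mid Y_\eta=y],\qquad m(\eta)=\mathbb E\|V-M_\eta(Y_\eta)\|^2,\qquad I_\Gamma=I(V;Y_\Gamma).$$

The I–MMSE identity reads $2I_\Gamma=\int_0^\Gamma m$ (Guo et al., 2005). The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants.

**Grid and sampler.** Fix $0<\eta_0<\dots<\eta_K=\Gamma$, and write

$$\Delta_k=\eta_k-\eta_{k-1},\qquad h_k=\Delta_k/\eta_{k-1},\qquad h=\max_kh_k,\qquad L=\log(\Gamma/\eta_0).$$

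We assume $h\le1$ throughout. The grid is *geometric* if all $h_k$ are equal, and then $h\asymp L/K$. The sampler is

$$\widehat Y_k=\widehat Y_{k-1}+\Delta_k\widehat M_{\eta_{k-1}}(\widehat Y_{k-1})+\sqrt{\Delta_k}\,\xi_k,\qquad \xi_k\overset{\rm iid}\sim\mathcal N(0,I_d).\tag{1}$$

In the variables $\widehat Y_k/\eta_k$, this is the posterior-mean exponential integrator. Its prediction error is

$$\mathcal E_{\rm apx}=\sum_k\Delta_k\,\mathbb E\big\|(\widehat M_{\eta_{k-1}}-M_{\eta_{k-1}})(Y_{\eta_{k-1}})\big\|^2.$$

Let $P$ and $\widehat P$ be the laws of $Y_\Gamma$ and $\widehat Y_K$. To isolate discretization, we draw $\widehat Y_0$ from the law of $Y_{\eta_0}$. Starting from $\mathcal N(0,\eta_0I_d)$ adds at most $\eta_0\mathbb E\|V\|^2/2$ to our KL upper bounds.

**The known bounds.** The rectangles $[0,\eta_{k-1}]\times(m(\eta_k),m(\eta_{k-1})]$ are disjoint and lie under the graph of $m$. Hence

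$$\sum_k\eta_{k-1}\big(m(\eta_{k-1})-m(\eta_k)\big)\le2I_\Gamma.\tag{2}$$

With exact means, Aghapour & Bayraktar (2026, Lemma 1 and Theorem 1) bound the KL cost of step $k$ by $\frac12\Delta_k(m(\eta_{k-1})-m(\eta_k))$. Combining this with (2) gives the first bound below. The proof of their Theorem 2, with $\eta_0m(\eta_0)\le2I_\Gamma$, gives the second:

$$\mathrm{KL}(P\|\widehat P)\le hI_\Gamma,\qquad \mathrm{TV}(P,\widehat P)\le7hI_\Gamma.\tag{3}$$

**Correlation.** Let $H$ denote Shannon or differential entropy, and let $Y_{-i}$ omit coordinate $i$. The total correlation and the dual total correlation are

$$\mathrm{TC}(Y)=\sum_iH(Y_i)-H(Y),\qquad \mathrm{DTC}(Y)=H(Y)-\sum_iH(Y_i\mid Y_{-i}).$$

We set $\mathsf C_\Gamma=\min\{\mathrm{TC}(Y_{2\Gamma}),\mathrm{DTC}(Y_\Gamma)\}$. This quantity is at most $I_\Gamma$, and it vanishes for independent coordinates. Update (1) commutes with rotations, so any orthonormal basis may be used to define the coordinates.

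## 4 LOWER BOUNDS FROM RARE ATOMS

In this section the posterior means are exact, and the grid is geometric with $L\ge2$. Both examples rest on one effect: the sampler visits a rare atom too seldom, and the relative deficit grows with the surprisal of the atom.

**Lemma 1 (Rare atom).** *There are absolute constants $\ell_0\ge2$ and $c_0\in(0,1)$ with the following property. Let $\ell_0\le\ell\le c_0/h$, $p=1/(1+e^\ell)$ and $r=2\sqrt{\ell/\Gamma}$. Let $V=r$ with probability $p$ and $V=0$ otherwise, and put $q(y)=\mathbb P(V=r\mid Y_\Gamma=y)$. Then*

$$\mathbb E\,q(Y_\Gamma)=p,\qquad \mathbb E\,q(\widehat Y_K)\le\Big(1-\frac{\ell h}{20}\Big)p.$$

**Theorem 1 (Lower bounds).** *There are absolute constants $h_0,C_0>0$ such that the following hold on every geometric grid with $L\ge2$ and $h\le h_0$, with exact posterior means.*

*(a) If $I\ge1$ and $d\ge C_0I$, then some finitely supported law on $\mathbb R^d$ with independent coordinates and $H(V)\le I$ satisfies*

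$$\mathrm{KL}(P\|\widehat P)\gtrsim hI\min\{1,h\log(d/I)\},\qquad \mathrm{TV}(P,\widehat P)\gtrsim\min\big\{1,\ hI,\ h\sqrt{I\log(d/I)}\big\}.$$

*(b) If $t\ge1$ and $d\ge C_0t/h^3$, then some finitely supported law on $\mathbb R^d$ has $H(V)$, $\mathrm{TC}(Y_{2\Gamma})$ and $\mathrm{DTC}(Y_\Gamma)$ all at most $t$, and satisfies*

$$\mathrm{KL}(P\|\widehat P)\gtrsim ht,\qquad \mathrm{TV}(P,\widehat P)\gtrsim\min\{1,ht\}.$$

Since $I_\Gamma\le H(V)$, neither bound in (3) can be improved in terms of $h$ and $I_\Gamma$ alone, apart from constants and the cap $\mathrm{TV}\le1$. Taking $d\ge Ie^{1/h}$ in (a) shows that this remains true for independent coordinates.

**Proof idea.** Part (a) uses independent copies of Lemma 1. To have a rare atom of surprisal $\ell$ occur with constant probability, it needs about $e^\ell$ coordinates. Part (b) places the same number of atoms in nearly orthogonal directions of a space of dimension $O(\ell^3)$. This saves dimension and creates correlation. The proofs are in Section B.

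## 5 A GUARANTEE THAT SEPARATES INFORMATION FROM CORRELATION

The usual KL bound compares the sampler with the process $(Y_{\eta_k})_k$. Any Markov chain with the same marginals can serve instead. We build one that is much closer to the sampler, beginning in one dimension.

**Lemma 2 (A better coupling).** *Let $V$ be real with finite variance, and let $\eta'=(1+h)\eta$ with $0<h\le1$. Let $\pi$ be the law of $(Y,Y')=(Y_\eta,Y_{\eta'})$. Let $\pi^{\rm E}$ be the joint law of $Y$ and one step of (1) from $Y$ with the exact mean. Put*

$$D=\frac{\eta\,(m(\eta)-m(\eta'))}{h}\in[0,3],\qquad \omega(D)=D\log(9/D).$$

*There is a law $\widetilde\pi$ with the same two marginals as $\pi$ and the following properties.*

*(a) $\mathrm{KL}(\widetilde\pi\|\pi^{\rm E})\lesssim h^3\omega(D)$.*

*(b) Let $U$ be real and square-integrable, with $(U,V)$ independent of $W$. Put $\delta(y,y')=\mathbb E[U\mid Y'=y']-\mathbb E[U\mid Y=y]$. Then $\delta=a+b$, where*

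$$\mathbb E_{\widetilde\pi}[a\mid y]=0,\qquad \mathbb E_{\widetilde\pi}[b\mid y']=0,\qquad \mathbb E_{\widetilde\pi}[a^2+b^2]\lesssim\mathbb E_\pi\delta^2.$$

The usual bound for $\pi$ is $h^2D/2$, so (a) gains a factor $h\log(9/D)$. Posterior means are no longer martingales under $\widetilde\pi$, and (b) replaces that property.

Let $m_i(a,b)$ be the MMSE of $V_i$ when coordinate $i$ is observed at SNR $a$ and all other coordinates at SNR $b$. Define the *cross energy*

$$\mathcal E_{\rm cross}=\sum_{k=1}^K\Delta_k\sum_{i=1}^d\big(m_i(\eta_{k-1},\eta_{k-1})-m_i(\eta_{k-1},\eta_k)\big).$$

It measures what each coordinate learns from the others within a step. For any $I>0$ with $I\ge I_\Gamma$, set

$$\Lambda=\log\Big(e+\frac{dL}{I}\Big),\qquad \Lambda_*=\log\Big(e+\frac{dK}{hI}\Big)\ge\Lambda.$$

**Theorem 2 (KL guarantee).** *For every law with finite second moment and every grid with $h\le1$,*

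$$\mathrm{KL}(P\|\widehat P)\le O\big(h^2\Lambda I+\mathcal E_{\rm cross}\big)+2\mathcal E_{\rm apx}.$$

**Proof idea.** We raise the SNR one coordinate at a time, using $\widetilde\pi$ conditionally on the other coordinates. All marginals remain exact. The sampler updates the coordinates simultaneously, so it misses the change in each posterior mean caused by the earlier updates. By Lemma 2(b), this change is a forward martingale plus a backward martingale. Its mean square is therefore bounded by the corresponding MMSE drop, with no factor of $d$ (Section C).

**Theorem 3 (Correlation controls the cross energy).** *Under the same assumptions, $\mathcal E_{\rm cross}\lesssim h^2\Lambda_*I+h\Lambda_*^2\mathsf C_\Gamma$. Consequently,*

$$\mathrm{KL}(P\|\widehat P)\le O\big(h^2\Lambda_*I+h\Lambda_*^2\,\mathsf C_\Gamma\big)+2\mathcal E_{\rm apx}.\tag{4}$$

## 6 CONSEQUENCES

**Corollary 1 (Worst-case rates).** *Consider a geometric grid with $L\ge2$ and $h\le h_0$, exact posterior means, and $I\ge1$.*

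*(a) Let $d\ge C_0LI$. Over laws on $\mathbb R^d$ with independent coordinates and $I_\Gamma\le I$,*

$$\sup\mathrm{KL}(P\|\widehat P)\asymp hI\min\{1,h\log(d/I)\},\qquad \sup\mathrm{TV}(P,\widehat P)\asymp\min\big\{1,\ hI,\ h\sqrt{I\log(d/I)}\big\}.$$

*(b) Let $1\le t\le I$ and $d\ge C_0I/h^3$. Over laws on $\mathbb R^d$ with $I_\Gamma\le I$ and $\mathsf C_\Gamma\le t$,*

$$h^2I+ht\ \lesssim\ \sup\mathrm{KL}(P\|\widehat P)\ \lesssim\ \Lambda_*^2\,(h^2I+ht).$$

*Proof.* In (a), $\mathcal E_{\rm cross}=0$ and $\Lambda\asymp\log(d/I)$. The upper bounds follow from Theorem 2, Pinsker's inequality and (3). The lower bounds are Theorem 1(a). In (b), use (4) and the worse of the two examples in Theorem 1. □

Part (a) has a linear regime and a square-root regime, like the experiments of Aghapour & Bayraktar (2026). In part (b), up to logarithms, the worst-case number of geometric steps for a small KL error $\varepsilon^2$ is

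$$K=\widetilde\Theta\Big(L\Big(\frac{\sqrt I}{\varepsilon}+\frac{t}{\varepsilon^2}\Big)\Big),$$

whereas (3) gives $LI/\varepsilon^2$.

**Corollary 2 (Factorized decoders).** *Suppose that the coordinates of $V$ are conditionally independent given a code $Z$. Then (4) holds with $I(V;Z)$ in place of $\mathsf C_\Gamma$.*

*Proof.* For $Y=Y_\Gamma$ we have $H(Y_i\mid Y_{-i})\ge H(Y_i\mid Y_{-i},Z)=H(Y_i\mid Z)$. Hence $\mathrm{DTC}(Y)\le I(Y;Z)\le I(V;Z)$. □

At a resolution where the residual noise in each pixel is visible, $I_\Gamma$ is of order $d$. For constant accuracy, (3) then asks for $\widetilde O(d)$ steps. With a discrete code and a factorized decoder, $\widetilde O(\sqrt d+H(Z))$ steps suffice. Table 1 lists further cases. Its second row uses the fact that $\mathrm{TC}(Y_{2\Gamma})$ is at most the KL divergence from the law of $V$ to any product law.

Table 1: Geometric steps sufficient for KL discretization error $\varepsilon^2\le1$ when $I\ge1$. The factor $L$ and logarithms are omitted.

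| Structure of the data | Bound on $\mathsf C_\Gamma$ | Steps |
|---|---|---|
| Independent in some orthonormal basis | $0$ | $\sqrt I/\varepsilon$ |
| Product law conditioned on an event of probability $e^{-t}$ | $t$ | $\sqrt I/\varepsilon+t/\varepsilon^2$ |
| Mixture of $N$ product laws | $\log N$ | $\sqrt I/\varepsilon+(\log N)/\varepsilon^2$ |
| Arbitrary | $I$ | $I/\varepsilon^2$ |

## 7 LIMITATIONS AND CONCLUSION

The lower bounds concern integrator (1) on geometric grids. They do not cover other samplers or grids tuned to the target. Sharpness is in the worst case over each class, and an individual correlated law can be much easier. For correlated laws, the KL bounds differ by logarithms. The total-variation bounds match, up to logarithms, at constant accuracy, but at high accuracy a gap remains between $ht$ and $\sqrt{ht}$. For locally dependent data, such as a Markov chain, $\mathsf C_\Gamma$ can be of order $I_\Gamma$, and then (4) gives no improvement.

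In summary, the bound $hI_\Gamma$ is optimal for this sampler as a function of the step size and the information alone. Once the correlation is also specified, the worst-case KL error on geometric grids is $h^2I_\Gamma+h\mathsf C_\Gamma$ up to logarithms, in the range of Corollary 1.

## A PRELIMINARIES

Sections C and D use the following scalar facts. Let $Y=V+G$, where $V$ is real and $G$ is an independent standard Gaussian with density $\varphi$. Let $p$ be the density of $Y$, and let $\mathbb E_y$ denote expectation given $Y=y$. Put

$$\bar G(y)=\mathbb E_yG,\qquad v(y)=\mathrm{Var}_y(V),\qquad \zeta=V-\mathbb E[V\mid Y]=\bar G-G.$$

Let $U$ be square-integrable, with $(U,V)$ independent of $G$. Differentiating Bayes' formula gives

$$p'/p=-\bar G,\qquad \tfrac{d}{dy}\mathbb E_yU=\mathrm{Cov}_y(U,V),\qquad v'=\mathbb E_y\zeta^3.$$

We have $\mathbb Ee^{G^2/4}=\sqrt2$, $\bar G^2+v=\mathbb E_yG^2$ and $\zeta^2\le2\bar G^2+2G^2$. The Jensen and Cauchy–Schwarz inequalities give

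$$\mathbb Ee^{\bar G^2/4}\le\sqrt2,\qquad \mathbb Ee^{v/4}\le\sqrt2,\qquad \mathbb Ee^{\zeta^2/16}\le\sqrt2.\tag{5}$$

Finally, $m'(a)=-\mathbb E[\mathrm{Var}(V\mid Y_a)^2]$ for $a>0$ (Guo et al., 2011). Hence $-m'(a)\le\mathbb EG^4/a^2=3/a^2$, which shows that $D\le3$ in Lemma 2.

## B PROOF OF THE LOWER BOUNDS

### B.1 Proof of Lemma 1

Put $s_k=r^2\eta_k$ and $\lambda_k=s_{k+1}-s_k=hs_k$. Then $s_K=4\ell$, $s_0\le\ell$ and $\lambda_k\le4c_0$. Let $\sigma(u)=1/(1+e^{-u})$. The posterior log-odds computed by the sampler are $u_k=r\widehat Y_k-s_k/2-\ell$, and (1) becomes

$$u_{k+1}=u_k+\lambda_k\big(\sigma(u_k)-\tfrac12\big)+\sqrt{\lambda_k}\,\xi_{k+1}.\tag{6}$$

Write $q_k=\sigma(u_k)$, so that $\mathbb Eq_0=p$.

*Step 1: one-step expansions.* Consider a step of length $\lambda\le1$ from $u$. Put $q=\sigma(u)$ and $\varrho=q^2(1-q)^2$. Let $\widehat{\mathsf K}$ be the transition (6). The exact transition $\mathsf K$ replaces $\sigma(u)$ in (6) by a Bernoulli variable with mean $q$.

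Fix a polynomial $\Phi$ and put $f=\Phi\circ\sigma$. Each derivative of $f$ of order at least one is $O(\sigma')$, and $\sigma'(u+x)\le e^{|x|}\sigma'(u)$. Let $f_\lambda$ be $f$ convolved with $\mathcal N(0,\lambda)$. By Taylor's theorem, for some $u^*$ with $|u^*-u|\le\lambda/2$,

$$(\mathsf K-\widehat{\mathsf K})f(u)=\tfrac{\lambda^2}{2}q(1-q)f_\lambda''(u^*)=\tfrac{\lambda^2}{2}q(1-q)f''(u)+O(\lambda^3\varrho).$$

In the time $s=r^2\eta$, the exact posterior probability is a martingale diffusion with generator $\mathcal L\Ph i=\frac12\varrho\Phi''$. Both $\mathcal L^2\Phi$ and $\mathcal L\varrho$ are $O(\varrho)$. Dynkin's formula and Grönwall's inequality therefore give $\mathsf K\Phi=\Phi+\lambda\mathcal L\Phi+O(\lambda^2\varrho)$. Using also $\mathsf Kq=q$ and $\sigma''=q(1-q)(1-2q)$, we obtain

$$\widehat{\mathsf K}q=q-\tfrac{\lambda^2}{2}(1-2q)\varrho+O(\lambda^3\varrho),\qquad \widehat{\mathsf K}\Phi=\Phi+\tfrac\lambda2\varrho\,\Phi''+O(\lambda^2\varrho).$$

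*Step 2: a corrector.* Take $\Phi(q)=\frac49q^2-\frac13q^3$. Then

$$\Phi''=(1-2q)-\tfrac19,\qquad \Phi(1)=\tfrac19,\qquad 0\le\Phi(q)\le\tfrac4{27}q\quad\text{on }[0,1].$$

By Step 1,

$$\widehat{\mathsf K}(q+\lambda\Phi)=q+\lambda\Phi-\tfrac1{18}\lambda^2\varrho+O(\lambda^3\varrho)\le q+\lambda\Phi$$

when $\lambda\le4c_0$ and $c_0$ is small. Put $a_k=\mathbb E\Phi(q_k)$ and $\lambda_{-1}=0$. Summing over the steps gives

$$p-\mathbb Eq_K\ \ge\ \sum_{k<K}\lambda_k(a_{k+1}-a_k)=\lambda_{K-1}a_K-\sum_{k<K}(\lambda_k-\lambda_{k-1})a_k.\tag{7}$$

*Step 3: estimating $a_k$.* Here $o(1)$ denotes a quantity that is uniformly small when $\ell_0$ is large and $c_0$ is small. Let $a_k^\star$ be the analogue of $a_k$ for the exact process. For that process $q_k$ is a posterior probability, so

$$a_k^\star=p\,\mathbb E[\Phi(q_k)/q_k\mid V=r].$$

Given $V=r$, the exact log-odds have law $\mathcal N(s_k/2-\ell,s_k)$. It follows that

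$$a_K^\star=(\tfrac19+o(1))p,\qquad a_k^\star=o(1)\,p\ \text{ if }s_k\le\tfrac32\ell,\qquad a_k^\star\le\tfrac4{27}p\ \text{ for all }k.$$

The entropy of $V$ is at most $p(\ell+2)\le2p\ell$. By (3), the exact and sampled laws at each grid time are within $2p\ell h\le2c_0p$ in KL. Since $0\le\Phi\le1$ and KL dominates the squared Hellinger distance,

$$\big|\sqrt{a_k}-\sqrt{a_k^\star}\big|\le\sqrt{2c_0p}.$$

Hence $a_k=a_k^\star+o(1)p$.

*Step 4: conclusion.* The weights $\lambda_k-\lambda_{k-1}$ in (7) are nonnegative and sum to $\lambda_{K-1}=4\ell h/(1+h)$. Those with $s_k>\frac32\ell$ sum to at most $\frac52\ell h/(1+h)$. Therefore

$$p-\mathbb Eq_K\ge\frac{p\ell h}{1+h}\Big(\frac49-\frac52\cdot\frac4{27}-o(1)\Big)=\frac{p\ell h}{1+h}\Big(\frac2{27}-o(1)\Big)\ge\frac{p\ell h}{20}.\qquad\square$$

### B.2 Independent copies

**Lemma 3.** *Let $F$ take values in $[0,1]$. Suppose that it has mean $w\le\frac12$ under $Q$ and mean at most $(1-\gamma)w$ under $\widehat Q$, where $0<\gamma\le1$. With $\mu=nw$,*

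$$\mathrm{KL}(Q^{\otimes n}\|\widehat Q^{\otimes n})\ge\gamma^2\mu/4,\qquad \mathrm{TV}(Q^{\otimes n},\widehat Q^{\otimes n})\gtrsim\min\{1,\gamma\mu,\gamma\sqrt\mu\}.$$

*Proof.* Replace each copy by a Bernoulli variable with conditional mean $F$. The squared Hellinger distance per copy is at least $w(1-\sqrt{1-\gamma})^2\ge w\gamma^2/4$. This gives the KL bound.

Let $S\sim\mathrm{Bin}(n,w)$, and let $T\sim\mathrm{Bin}(S,\gamma)$ given $S$. The number of successes under $\widehat Q^{\otimes n}$ is stochastically at most $S-T$. So $\mathrm{TV}\ge\mathbb P(S-T<j\le S)$ for every integer $j$. If $\mu\le16$, the choice $j=1$ gives $\mathrm{TV}\ge\gamma\,\mathbb P(S=1)\gtrsim\gamma\mu$.

If $\mu>16$, decrease $\gamma$ if necessary so that $\gamma\sqrt\mu\le1$. With probability at least $\frac34$ we have $|S-\mu|\le2\sqrt\mu$. On this event, $(S-T,S]$ contains at least $\min\{T,\sqrt\mu\}$ integers of $J=[\mu-3\sqrt\mu,\mu+2\sqrt\mu]$, and

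$$\mathbb E[\min\{T,\sqrt\mu\}\mid S]\ge\mathbb E\Big[T-\frac{T^2}{4\sqrt\mu}\,\Big|\,S\Big]\ge\frac{\gamma S}2\ge\frac{\gamma\mu}4.$$

Averaging over the at most $6\sqrt\mu$ integers $j\in J$ gives $\mathrm{TV}\gtrsim\gamma\sqrt\mu$. □

If $V$ consists of independent blocks, then the exact mean acts blockwise, and both $P$ and $\widehat P$ are products. Lemma 3 therefore applies to identical independent blocks. Unused coordinates are set to zero.

### B.3 Proof of Theorem 1

*Part (a).* Let $\ell=\min\{\log(d/I),c_0/h\}$. For suitable $C_0$ and $h_0$, we have $\ell\ge\ell_0$. Use $n=\lfloor I/(2p\ell)\rfloor$ copies of the law in Lemma 1. Since $e^{-\ell}/2\le p\le e^{-\ell}$, we have $1\le n\le d$. The entropy is at most $2np\ell\le I$, and $np\ge I/(4\ell)$.

Lemma 3 with $\gamma=\ell h/20$ gives

$$\mathrm{KL}\gtrsim h^2I\ell,\qquad \mathrm{TV}\gtrsim\min\{1,hI,h\sqrt{I\ell}\}.$$

This is the claim when $\ell=\log(d/I)$. When $\ell=c_0/h$, it remains only to note that $h\sqrt{I\ell}\gtrsim\min\{1,hI\}$.

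*Part (b). Step 1: one block.* Put $\ell=c_0/h$, $\gamma=c_0/20$ and $\epsilon=\gamma/(16\ell)$. Let $p$ and $r$ be as in Lemma 1. Set

$$n=\lceil t/(\gamma\ell)\rceil,\qquad N=\lfloor te^\ell/(4n\ell)\rfloor,\qquad x=Ne^{-\ell}.$$

For small $h_0$ we have $N\ge1$, $x\le\gamma/4$ and $t/8\le nx\ell\le t/4$.

Choose vectors $z_1,\dots,z_N$ of norm $r$ with $\langle z_a,z_b\rangle\le\epsilon r^2$ for $a\ne b$. By Hoeffding's inequality and a union bound, scaled random sign vectors achieve this with positive probability in dimension $\lceil4\ell/\epsilon^2\rceil=O(h^{-3})$.

A block gives mass $1/(1+x)$ to the origin and mass $e^{-\ell}/(1+x)\le p$ to each $z_a$. Let $V$ consist of $n$ independent blocks. The total dimension is $O(t/h^3)$. Moreover,

$$\mathrm{DTC}(Y_\Gamma)\le H(V)\le2nx\ell\le t,\qquad \mathrm{TC}(Y_{2\Gamma})\le\sum_iI(V_i;Y_{2\Gamma,i})\le\Gamma\,\mathbb E\|V\|^2\le4nx\ell\le t.$$

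*Step 2: comparison with one atom.* Work in a single block and put $u_{a,k}=\langle z_a,\widehat Y_k\rangle-s_k/2-\ell$. The posterior weight of $z_a$ is

$$\frac{e^{u_{a,k}}}{1+\sum_be^{u_{b,k}}}\le\sigma(u_{a,k}).$$

With the independent standard Gaussians $\xi'_k=\langle z_a,\xi_k\rangle/r$, it follows that

$$u_{a,k+1}\le u_{a,k}+\lambda_k\big(\sigma(u_{a,k})-\tfrac12\big)+\sqrt{\lambda_k}\,\big(\xi'_{k+1}+\epsilon\sqrt{\lambda_k}\big).$$

The initial value can be coupled so that

$$u_{a,0}\le s_0(B-\tfrac12)-\ell+\sqrt{s_0}\,(\xi_0'+\epsilon\sqrt{s_0}),$$

where $B\sim\mathrm{Ber}(p)$ and $\xi'_0\sim\mathcal N(0,1)$ are independent.

The update (6) is increasing in $u_k$. Hence $u_{a,K}$ is at most the chain of Lemma 1 with its Gaussian inputs shifted by a deterministic vector of squared norm $\epsilon^2s_K=4\epsilon^2\ell$. The density of this shift has $L^{1/\epsilon}$ norm at most $e^{2\epsilon\ell}$. Hölder's inequality, Lemma 1 and $(1-\gamma)p\ge e^{-2\ell}$ give

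$$\mathbb E\,\sigma(u_{a,K})\le\big((1-\gamma)p\big)^{1-\epsilon}e^{2\epsilon\ell}\le(1-\gamma)p\,e^{4\epsilon\ell}\le e^{-\ell}e^{-3\gamma/4}.$$

*Step 3: conclusion.* Let $F$ be the terminal posterior probability that the block is nonzero. Its exact mean is $w=x/(1+x)$. Under the sampler, its mean is at most

$$xe^{-3\gamma/4}\le we^{-\gamma/2}\le(1-\gamma/4)w.$$

Since $\gamma$ is an absolute constant and $nw\asymp ht$, Lemma 3 finishes the proof. □

## C PROOF OF THE KL GUARANTEE

### C.1 Proof of Lemma 2

By scaling, assume $\eta=1$, and use the notation of Section A. If $D=0$, take $\widetilde\pi=\pi=\pi^{\rm E}$. Otherwise put $\ell=\log(9/D)>1$ and $\kappa=h\ell$.

Let $\kappa_0\le1/64$ be a small absolute constant. If $\kappa>\kappa_0$, take $\widetilde\pi=\pi$, $a=\delta$ and $b=0$. Part (a) then follows from $\mathrm{KL}(\pi\|\pi^{\rm E})\le h^2D/2$. From now on, assume $\kappa\le\kappa_0$.

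*Step 1: moment bounds.* For $U$ as in (b), write $\phi(y)=\mathbb E_yU$. Under $\pi$ and given $Y=y$, the variable $\delta$ has mean zero and covariance $h\phi'(y)$ with $Y'$. Also $\mathrm{Var}_y(Y')=h(1+hv)$. By Cauchy–Schwarz,

$$\mathbb E\,\frac{h(\phi')^2}{1+hv}\le\mathbb E_\pi\delta^2.\tag{8}$$

For $U=V$ this reads $\mathbb E[v^2/(1+hv)]\le D$, which is the scalar case of Lemma 3 of Aghapour & Bayraktar (2026).

Put $\beta^2=32\ell$, so that $h\beta^2\le1$. By (5), each of $\bar G^2$, $v$ and $\zeta^2$ exceeds $\beta^2$ with probability $O(D^2)$. On these events, any variable with second moment $O(1)$ has integral $O(D)$. Splitting at $\beta^2$ gives

$$\mathbb Ev^2\lesssim D,\qquad \mathbb E\bar G^2v^2\lesssim\ell D,\qquad \mathbb Ev^4\lesssim\ell^2D.$$

In the same way, for $n\ge3$,

$$\mathbb E(\mathbb E_y\zeta^n)^2\le2\beta^{2n-4}\,\mathbb Ev^2+2\,\mathbb E[\zeta^{2n};|\zeta|>\beta].$$

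Since $h\le1/64$, the variable $\zeta^6e^{h\zeta^2}$ has second moment $O(1)$. Therefore

$$\mathbb E(v')^2\lesssim\ell D,\qquad \sum_{n\ge3}\frac{h^n}{n!}\,\mathbb E(\mathbb E_y\zeta^n)^2\lesssim h^3\ell D.\tag{9}$$

*Step 2: the leading discrepancy.* Put $\xi=(y'-y-hM_1(y))/\sqrt h$. The density of $\pi^{\rm E}$ is $p(y)\varphi(\xi)/\sqrt h$. Let $\mathrm{He}_n$ be the Hermite polynomials, normalized so that $\mathbb E\,\mathrm{He}_n(G)^2=n!$. Then

$$R:=\frac{\pi}{\pi^{\rm E}}=\mathbb E_y\,e^{\sqrt h\,\zeta\xi-h\zeta^2/2}=\sum_{n\ge0}\frac{h^{n/2}}{n!}\,\mathbb E_y[\zeta^n]\,\mathrm{He}_n(\xi).$$

Orthogonality with (9) gives the first bound below, and Jensen's inequality gives the second:

$$\big\|R-1-\tfrac h2v\,\mathrm{He}_2\big\|_{L^2(\pi^{\rm E})}^2\lesssim h^3\ell D,\qquad R\ge e^{-hv/2}.\tag{10}$$

We will cancel the $\mathrm{He}_2$ term without changing either marginal.

*Step 3: cutoffs.* Set $A^2=16(\ell+\log(1/\kappa))$ and $B=\kappa^{-1/4}$. Since $h\le\kappa$, the product $hA^2B^2$ tends to zero with $\kappa$. Let

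$$\mathcal G=\{y:\mathbb E_ye^{2|G|}\le e^A\},\qquad \chi(y)=(1-\mathrm{dist}(y,\mathcal G))_+.$$

Markov's inequality with exponent $A/4\ge1$ gives $\mathbb P(Y\notin\mathcal G)\le2e^{-A^2/8}\le(\kappa D)^2$.

Suppose that $|y-y_0|\le1$ with $y_0\in\mathcal G$. The posterior at $y$ is the posterior at $y_0$ tilted by $e^{-(y-y_0)(y_0-V)}$. Hence

$$\mathbb E_ye^{|G|}\le e\cdot\mathbb E_{y_0}e^{2|G|}\cdot\mathbb E_{y_0}e^{|G|}\le e^{2A}.$$

On $\{\chi>0\}$ we thus have $|\bar G|\lesssim A$, $v\lesssim A^2$ and $|v'|\lesssim A^3$. For small $\kappa_0$, we also have $hv\le1$ there.

Define $f=\chi v$ and, almost everywhere,

$$g=(pf)'/p=\chi(v'-\bar Gv)+\chi'v.$$

The preceding bounds give

$$f\lesssim A^2,\qquad |g|\lesssim A^3,\qquad \mathbb Eg^2\lesssim\ell D,\qquad \mathbb E(v-f)^2\lesssim\kappa D.\tag{11}$$

Fix a smooth function $\chi_0$ that equals 1 on $[-1,1]$ and is supported in $[-2,2]$. Put

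$$\psi(\xi)=\varphi(\xi)\chi_0(\xi/B),\qquad \psi_j=\psi^{(j)}/\varphi\quad(j=1,2).$$

Then $|\psi_j|\lesssim\min\{1+|\xi|,B\}^j$, and $\psi_2=\mathrm{He}_2$ on $[-B,B]$. In particular,

$$\|\psi_2-\mathrm{He}_2\|_{L^2(\varphi)}^2\lesssim B^{-4}=\kappa.$$

*Step 4: the coupling.* Define

$$\Psi(y,y')=\tfrac h2\,p(y)f(y)\,\psi'(\xi),\qquad \widetilde\pi=\pi+\partial_y\Psi.$$

Since $\partial_y\xi=-(1+hv)/\sqrt h$,

$$\theta:=\frac{\partial_y\Psi}{\pi^{\rm E}}=\tfrac12h^{3/2}g\,\psi_1-\tfrac h2f(1+hv)\,\psi_2.$$

For fixed $y$, both $\Psi$ and $\partial_y\Psi$ integrate to zero in $y'$, because $\psi'$ and $\psi''$ have integral zero. For fixed $y'$, the function $\Psi$ is Lipschitz and compactly supported in $y$. So $\partial_y\Psi$ also integrates to zero in $y$. Thus $\widetilde\pi$ has the marginals of $\pi$.

By (11), $|\theta|\le\frac14$ for small $\kappa_0$. Moreover, $\theta=0$ almost everywhere on $\{\chi=0\}$, while $R\ge\frac12$ on $\{\chi>0\}$ by (10). Hence

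$$\tfrac12\pi\le\widetilde\pi\le\tfrac32\pi,\tag{12}$$

and $\widetilde\pi$ is a probability density.

*Step 5: proof of (a).* We have

$$2\theta+hv\,\mathrm{He}_2=h^{3/2}g\psi_1+h(v-f)\mathrm{He}_2+hf(\mathrm{He}_2-\psi_2)-h^2fv\,\psi_2.$$

Under $\pi^{\rm E}$, the variable $\xi$ is standard Gaussian and independent of $y$. The four terms have squared norms $O(h^3\ell D)$, $O(h^2\kappa D)$, $O(h^2\kappa D)$ and $O(h^4\ell^2D)$. Each is $O(h^3\ell D)$. Since KL is at most the $\chi^2$ divergence, (10) gives

$$\mathrm{KL}(\widetilde\pi\|\pi^{\rm E})\le\|R+\theta-1\|_{L^2(\pi^{\rm E})}^2\lesssim h^3\ell D.$$

*Step 6: proof of (b).* Set

$$a=\frac{\pi\delta+\Psi\phi'}{\widetilde\pi},\qquad b=\frac{\partial_y(\Psi\delta)}{\widetilde\pi}.$$

Since $\partial_y\delta=-\phi'(y)$, we have $a+b=\delta$. The numerator of $a$ integrates to zero in $y'$, and the numerator of $b$ integrates to zero in $y$. This proves the two conditional-mean identities.

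We have $\Psi=\frac12h^{3/2}f\psi_1\pi^{\rm E}$. Where $\Psi\ne0$, we also have $\widetilde\pi\ge\pi^{\rm E}/4$ and $hf\le hv\le1$. By (12) and (8),

$$\mathbb E_{\widetilde\pi}a^2\lesssim\mathbb E_\pi\delta^2+h^3\,\mathbb E[f^2(\phi')^2]\lesssim\mathbb E_\pi\delta^2.$$

The bound for $b=\delta-a$ follows from (12). □

### C.2 Proof of Theorem 2

*Step 1: a chain with exact marginals.* Fix $k$. For $0\le j\le d$, let $Y^{(j)}$ take its first $j$ coordinates from $Y_{\eta_k}$ and the others from $Y_{\eta_{k-1}}$. Put $M^{(j)}(y)=\mathbb E[V\mid Y^{(j)}=y]$. Let $e_i^{(j)}$ be the MMSE of $V_i$ given $Y^{(j)}$.

Define a Markov chain $\widetilde Y^{(0)},\dots,\widetilde Y^{(d)}$, started from the law of $Y^{(0)}$. Transition $j$ changes only coordinate $j$. From state $y$, apply Lemma 2 to the conditional law of $V_j$ given $Y^{(j)}_{-j}=y_{-j}$, and draw the new coordinate from $\widetilde\pi(\cdot\mid y_j)$. The construction in Section C.1 is measurable in $y_{-j}$.

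Since $\widetilde\pi$ has the correct marginals, $\widetilde Y^{(j)}$ has the law of $Y^{(j)}$ for every $j$. Concatenating these sweeps over $k$ gives a chain with terminal law $P$. By data processing and the chain rule, $\mathrm{KL}(P\|\widehat P)$ is at most the sum over $k$ and $i$ of

$$\mathbb E\,\mathrm{KL}\Big(\widetilde\pi(\cdot\mid y_i)\ \Big\|\ \mathcal N\big(y_i+\Delta_k\widehat M_i(\widetilde Y^{(0)}),\Delta_k\big)\Big),\qquad y=\widetilde Y^{(i-1)},\tag{13}$$

where $\widehat M=\widehat M_{\eta_{k-1}}$.

*Step 2: splitting the error.* For a law $\rho$ with mean $\bar\rho$, we have $(\bar\rho-x)^2\le2\Delta\,\mathrm{KL}(\rho\|\mathcal N(x,\Delta))$. Expanding the Gaussian density then gives

$$\mathrm{KL}(\rho\|\mathcal N(x+\Delta u,\Delta))\le2\,\mathrm{KL}(\rho\|\mathcal N(x,\Delta))+\Delta u^2.$$

Apply this with $x=y_i+\Delta_kM_i^{(i-1)}(y)$. By Lemma 2(a) and the concavity of $\omega$, (13) is at most

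$$O\big(h_k^3\,\omega(D_{k,i})\big)+2\Delta_k\,\mathbb ES_{k,i}^2+2\Delta_k\,\mathbb E\big[(\widehat M_i-M_i^{(0)})(Y^{(0)})\big]^2,\tag{14}$$

where

$$D_{k,i}=\frac{\eta_{k-1}}{h_k}\big(e_i^{(i-1)}-e_i^{(i)}\big),\qquad S_{k,i}=M_i^{(i-1)}(\widetilde Y^{(i-1)})-M_i^{(0)}(\widetilde Y^{(0)}).$$

The last terms of (14) sum to $2\mathcal E_{\rm apx}$.

*Step 3: the first terms.* Since $e_i^{(i-1)}-e_i^{(i)}\le e_i^{(0)}-e_i^{(d)}$, inequality (2) gives $\sum_{k,i}h_kD_{k,i}\le2I$. Also $\sum_kh_k\le2L$, and $\omega(D)\le\Lambda D+9e^{-\Lambda}$. Therefore

$$\sum_{k,i}h_k^3\,\omega(D_{k,i})\le h^2\big(2\Lambda I+18dLe^{-\Lambda}\big)\lesssim h^2\Lambda I.$$

*Step 4: the middle terms.* Write

$$S_{k,i}=\sum_{j<i}\delta_j,\qquad \delta_j=M_i^{(j)}(\widetilde Y^{(j)})-M_i^{(j-1)}(\widetilde Y^{(j-1)}).$$

Apply Lemma 2(b) with $U=V_i$, conditionally on the coordinates other than $j$. It gives $\delta_j=a_j+b_j$, where both terms are functions of $(\widetilde Y^{(j-1)},\widetilde Y^{(j)})$ and

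$$\mathbb E[a_j\mid\widetilde Y^{(j-1)}]=0,\qquad \mathbb E[b_j\mid\widetilde Y^{(j)}]=0,\qquad \mathbb E[a_j^2+b_j^2]\lesssim e_i^{(j-1)}-e_i^{(j)}.$$

The $a_j$ are orthogonal by the Markov property. The $b_j$ are orthogonal by the Markov property of the reversed chain. Hence

$$\mathbb ES_{k,i}^2\le2\sum_{j<i}\mathbb E[a_j^2+b_j^2]\lesssim e_i^{(0)}-e_i^{(i-1)}\le m_i(\eta_{k-1},\eta_{k-1})-m_i(\eta_{k-1},\eta_k).$$

The middle terms of (14) therefore sum to $O(\mathcal E_{\rm cross})$. □

## D PROOF OF THE CORRELATION BOUND

The cross energy evaluates an MMSE gain at one SNR, whereas both correlations integrate it over a range. The next lemma compares the two.

**Lemma 4.** *Let $V$ be real with finite variance, and let $U$ be a random vector with $(U,V)$ independent of $W$. Put $F(a)=\mathrm{mmse}(V\mid Y_a)-\mathrm{mmse}(V\mid Y_a,U)$. For all $\eta>0$ and $\lambda\ge1$,*

$$\text{(i)}\quad \eta F(\eta)\lesssim\lambda^2\int_0^\eta F+e^{-\lambda},\qquad\qquad \text{(ii)}\quad \eta F(\eta)\lesssim\lambda\int_{\eta(1+1/(2\lambda))}^{2\eta}F+e^{-\lambda}.$$

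*Proof.* By scaling, assume $\eta=1$.

*Step 1: a weight.* Put $\beta^2=8\lambda$. Let $\bar\varphi$ equal $\varphi$ on $[-\beta,\beta]$ and $\varphi(\beta)e^{-\beta(|x|-\beta)}$ outside this interval. Then

$$\bar\varphi\ge\varphi,\qquad |\bar\varphi'|\le\beta\bar\varphi,\qquad |\bar\varphi''|\le\beta^2\bar\varphi\ \text{ a.e.},\qquad \int(\bar\varphi-\varphi)\le e^{-\beta^2/2}.$$

Fix a value $u$ of $U$. Let $p_u$ be the conditional density of $Y$, and put $g=p_u-p$. Let $w$ be the convolution of $\bar\varphi$ with the sum of the unconditional and conditional laws of $V$. Thus $w\ge p+p_u$ and $(\log w)''\le\beta^2$.

Define $N_j=\int(g^{(j)})^2/w$. Since $p^{(j)}/p=(-1)^j\mathbb E_y\mathrm{He}_j(G)$, and likewise for $p_u$, we have $N_j\le2\,j!$. Also

$$N_0\le2\int(\sqrt{p_u}-\sqrt p)^2\le2\,\mathrm{KL}(p_u\|p).$$

*Step 2: a recursion on derivatives.* For $j\ge1$ and $f=g^{(j)}$, integration by parts gives

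$$N_j=-\int g^{(j-1)}(f/w)',\qquad \int w\big((f/w)'\big)^2=N_{j+1}+\int\frac{f^2}{w}(\log w)''.$$

The boundary terms vanish because they and their derivatives are integrable. By Cauchy–Schwarz,

$$N_j^2\le N_{j-1}(N_{j+1}+\beta^2N_j).$$

If $g\not\equiv0$, all $N_j$ are positive, and the ratios $x_j=N_j/N_{j-1}$ satisfy $x_{j+1}\ge x_j-\beta^2$. Let $n=\lceil\lambda\rceil$. If $x_1\ge n(\beta^2+6)$, then $x_2,\dots,x_{n+1}\ge6n$. In that case

$$N_1\le\frac{2(n+1)!}{(6n)^n}\le2\cdot3^{-n}.$$

In all cases, $N_1\lesssim\lambda^2N_0+e^{-\lambda}$.

*Step 3: proof of (i).* With $\bar G_u=-p_u'/p_u$, we have $F(1)=\mathbb E(\bar G_U-\bar G)^2$ and

$$(p+p_u)(\bar G_u-\bar G)=-2g'-g(\bar G+\bar G_u).$$

On the set where $|\bar G|\le\beta$, $|\bar G_u|\le\beta$ and $w\le2(p+p_u)$, this gives

$$p_u(\bar G_u-\bar G)^2\le16\,\frac{(g')^2+\beta^2g^2}{w}.$$

By (5) and the bound on $\int(\bar\varphi-\varphi)$, the pair $(U,Y)$ falls outside this set with probability $O(e^{-2\lambda})$. By Cauchy–Schwarz, that event contributes $O(e^{-\lambda})$. Integrating and averaging over $u$ gives

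$$F(1)\lesssim\lambda^2I(U;Y)+e^{-\lambda}.$$

By I–MMSE, $2I(U;Y)=\int_0^1F$, which proves (i).

*Step 4: proof of (ii).* For $a\ge1$, let $v=\mathrm{Var}(V\mid Y_a)$ and $v_U=\mathrm{Var}(V\mid Y_a,U)$. Put $S=v-\mathbb E[v_U\mid Y_a]$. Then $0\le S\le v$ and $\mathbb ES=F(a)$. Using (5),

$$-F'(a)=\mathbb E[v^2-v_U^2]\le2\,\mathbb E[vS]\le16\lambda F(a)+2\,\mathbb E[v^2;v>8\lambda]\le16\lambda F(a)+O(e^{-\lambda}).$$

By Grönwall's inequality, $F(1)\lesssim F(a)+e^{-\lambda}$ for $a\in[1,1+1/\lambda]$. Averaging over the upper half of this interval proves (ii). □

*Proof of Theorem 3.* Subtracting the entropy of the noise in the definitions gives, for $Y=Y_\eta$,

$$\mathrm{TC}(Y)=\sum_iI(V_i;Y_i)-I(V;Y),\qquad \mathrm{DTC}(Y)=I(V;Y)-\sum_iI(V_i;Y_i\mid Y_{-i}).$$

Applying I–MMSE to each term yields

$$2\,\mathrm{TC}(Y_{2\Gamma})=\sum_i\int_0^{2\Gamma}\big(m_i(a,0)-m_i(a,a)\big)\,da,$$

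$$2\,\mathrm{DTC}(Y_\Gamma)=\sum_i\int_0^{\Gamma}\big(m_i(a,a)-m_i(a,\Gamma)\big)\,da.$$

Put $F_{k,i}(a)=m_i(a,\eta_{k-1})-m_i(a,\eta_k)\ge0$. For fixed $a$, the sums over $\{k:\eta_{k-1}\ge a\}$ and $\{k:\eta_k\le a\}$ telescope. Since $m_i$ is nonincreasing in its second argument,

$$\sum_{k,i}\int_0^{\eta_{k-1}}F_{k,i}\le2\,\mathrm{DTC}(Y_\Gamma),\qquad \sum_{k,i}\int_{\eta_k}^{2\Gamma}F_{k,i}\le2\,\mathrm{TC}(Y_{2\Gamma}).\tag{15}$$

Apply Lemma 4 to $V_i$ conditionally on $Y_{\eta_{k-1},-i}$, with $U=Y_{\eta_k,-i}$, $\eta=\eta_{k-1}$ and $\lambda=\Lambda_*$. Its conclusions are affine in $F$, so after averaging they hold for $F_{k,i}$. Note that

$$\mathcal E_{\rm cross}\le h\sum_{k,i}\eta_{k-1}F_{k,i}(\eta_{k-1}),\qquad dKe^{-\Lambda_*}\le hI.$$

Lemma 4(i) and (15) now give

$$\mathcal E_{\rm cross}\lesssim h\Lambda_*^2\,\mathrm{DTC}(Y_\Gamma)+h^2I.$$

If $h\Lambda_*\le\frac12$, the range of integration in Lemma 4(ii) lies in $[\eta_k,2\Gamma]$. Then (15) gives

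$$\mathcal E_{\rm cross}\lesssim h\Lambda_*\,\mathrm{TC}(Y_{2\Gamma})+h^2I.$$

If $h\Lambda_*>\frac12$, use $m_i(\eta_{k-1},\eta_k)\ge m_i(\eta_k,\eta_k)$ and (2) to get $\mathcal E_{\rm cross}\le2hI\le4h^2\Lambda_*I$.

Together these bounds prove the first claim. Inserting it into Theorem 2 gives (4). □
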